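\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sb}{\overline{S}}

\begin{document}

\title{\textbf{Optimal List Stability of Dantzig Selector and LASSO under the Weak Range Space Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Zhao and Li showed that, under the weak range space property of order $k$, every nearly sparse signal in $\R^n$ is close to some optimal solution of the Dantzig selector (DS) or LASSO. That solution is chosen with knowledge of the signal, and the error is multiplied by a Robinson constant which can be arbitrarily large. We overcome both limitations under the same assumption. From the optimal values of $2n^2$ modified DS problems, we compute a list of at most $\lfloor n/k\rfloor$ vectors which approximates every signal in the $\ell_p$-norm, with Robinson's constant replaced by $10k^{1/p}$. For $p=\infty$ this is an absolute constant. A single vector suffices unless the $k$ largest entries of the signal have nearly equal magnitudes. Projecting the list yields $\lfloor n/k\rfloor$ exact optimal solutions of DS or LASSO that serve all signals at once, with constants independent of the measurements and with no additive approximation error. The list size and the order $k^{1/p}$ are optimal. More generally, for $n\ge k^{2+\varepsilon}$, the best coefficient attainable by lists of size $L\ge\lfloor n/k\rfloor$ is shown to be of order $\max\{1,k^{1/p}\log n/\log L\}$.

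\section{Introduction}

We write $[n]=\{1,\dots,n\}$ and fix an integer $k\in[n]$. The symbol $\phi$ stands for an arbitrary norm on $\R^q$, and $\|\cdot\|_p$ for the $\ell_p$-norm, $p\in[1,\infty]$, with the convention $1/\infty=0$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\sigma_k(x)_1$ is the $\ell_1$-distance from $x$ to the set of $k$-sparse vectors.

Let $A\in\R^{m\times n}$ $(m<n)$ and $M\in\R^{m\times q}$ both have rank $m$. For a measurement vector $y\in\R^m$, put
$$\psi(x)=\phi(M^T(Ax-y)).$$
We study the Dantzig selector (DS)
\begin{equation}\label{DS}
\min_z\{\|z\|_1:\ \psi(z)\le\tau\}
\end{equation}
with parameter $\tau\ge0$, and the LASSO problem
\begin{equation}\label{LASSO}
\min_z\{\psi(z):\ \|z\|_1\le\mu\}
\end{equation}
with parameter $\mu>0$. Problem (\ref{DS}) covers basis pursuit $(\tau=0)$ and the estimator of Cand\`es and Tao \cite{CT07} $(M=A,\ \phi=\|\cdot\|_\infty)$. Problem (\ref{LASSO}) covers the estimator of Tibshirani \cite{T96} $(M=I,\ \phi=\|\cdot\|_2)$.

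Classical error bounds need a margin in the matrix condition. For example, the stable null space property with constant $\rho<1$ bounds the $\ell_1$-error of basis pursuit by $2\frac{1+\rho}{1-\rho}\sigma_k(x)_1$ \cite{FR13}, which is lost as $\rho\to1$. Zhao and Li \cite{ZL17} dispensed with the margin. They assumed only the weak range space property (weak RSP) of order $k$ of $A^T$, which corresponds to $\rho=1$. Their Theorem 3.2 treats $\phi=\alpha\|\cdot\|_\infty+(1-\alpha)\|\cdot\|_1$. For every feasible $x$, it provides an optimal solution $x^*$ of (\ref{DS}) with
\begin{equation}\label{ZL}
\|x-x^*\|_2\le2\gamma\{\sigma_k(x)_1+c\tau\},\qquad
c=\max_G\|M_G^{-1}(AA^T)^{-1}A\|_{\infty\to1}.
\end{equation}
Here $M_G$ ranges over the invertible $m\times m$ submatrices of $M$, and $\gamma$ is Robinson's constant \cite{R73} for a linear system involving $A,M,y$ and $\tau$. Their Theorems 4.5 and 5.3 treat nonpolyhedral norms and LASSO. These two bounds contain an additive term $\delta>0$, on which $\gamma$ also depends.

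Bounds of the same form were obtained by Zhao, Jiang and Luo \cite{ZJL19}, and were extended to further constraints by Xu and Zhao \cite{XZ19}. More recent work estimates Hoffman constants for sparse regularizers \cite{CMY26}, or establishes Lipschitz continuity of solution sets \cite{YYZ26}. Juditsky and Nemirovski \cite{JN26} obtain computable, matrix-dependent error bounds for arbitrary designs.

No improvement of the estimate for $\gamma$ can remove the following two limitations of (\ref{ZL}). First, the optimal set may be infinite, and (\ref{ZL}) does not say which of its points to use. Second, the best possible $\gamma$ is unbounded over weak RSP matrices of a fixed size, even when the optimal solution is unique (Example \ref{ex}). The weak RSP allows different $k$-sparse vectors to have the same measurements, so a guarantee for all signals must allow a list of candidates. We ask how short and how accurate such a list can be. Our answer has three parts, in which $\beta\le c$ is a noise coefficient defined in Section 2.

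(i) \emph{Robinson's constant is replaced by an explicit number.} We construct from the data a list of at most $\lfloor n/k\rfloor$ vectors such that, for every feasible $x$, some member $u$ satisfies
\begin{equation}\label{new}
\|x-u\|_p\le20k^{1/p}\{\sigma_k(x)_1+\beta\tau\}\quad\text{for all }p\in[1,\infty]
\end{equation}
(Theorem \ref{main}). The construction uses differences of optimal \emph{values} of modified DS problems. These values are stable with absolute constants, although optimal solutions are not. If the $k$ largest magnitudes of $x$ are not nearly equal, a single computed vector satisfies the $\ell_\infty$-version of (\ref{ZL}) with $\gamma=1$ (Corollary \ref{single}).

(ii) \emph{The optimal solutions can be chosen in advance.} The vectors in (i) need not solve (\ref{DS}). Their projections, however, are at most $\lfloor n/k\rfloor$ optimal solutions which give a bound of the form (\ref{ZL}) for all $x$ simultaneously. This holds for every norm $\phi$, with no additive $\delta$, and with $\gamma$ depending only on $A$ and $k$ (Corollary \ref{exact}). For LASSO, the coefficient of $\sigma_k(x)_1$ is $20\sqrt{k}$ for every weak RSP matrix (Theorem \ref{lasso}).

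(iii) \emph{The bounds are optimal.} In the worst case, a shorter list admits no finite coefficient (Theorem \ref{size}). The order $k^{1/p}$ in (\ref{new}) is needed even without noise (Proposition \ref{grid}). For $n\ge k^{2+\varepsilon}$ we determine the best coefficient for every list size and every $p$, up to a factor depending only on $\varepsilon$ (Theorem \ref{trade}).

Several ideas used here have earlier sources. List sparse approximation was studied by Abo Khamis, Gilbert, Ngo and Rudra \cite{AGNR14}, who gave combinatorial bounds in terms of coherence and spark. Removing a known part of the support from the $\ell_1$-objective goes back to Vaswani and Lu \cite{VL10}. Our Lemma \ref{exch} is a form of the known principle that a support estimate which is at least half correct does no harm \cite{FMSY12,MS17}. Solving a convex program for each guessed coordinate appears, for instance, in \cite{DH14,JN26}. To our knowledge, the estimator based on optimal values and the results (i)--(iii) are new.

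Section 2 collects the tools and defines list stability. Section 3 contains the construction and the error bounds for DS. Section 4 proves their tightness, and Section 5 deals with LASSO.

\section{Preliminaries}

\subsection{Notations}

For $S\subseteq[n]$, let $\Sb=[n]\setminus S$, let $\one_S$ be the indicator vector of $S$, and let $v_S$ be the restriction of $v$ to $S$. The standard basis vectors are $\e_i$, and $t^+=\max\{t,0\}$. The magnitudes of the entries of $x$ are ordered as $|x|_{(1)}\ge\dots\ge|x|_{(n)}$. A \emph{leading set} of $x$ is a set $S$ of $k$ indices carrying its $k$ largest magnitudes, so that $\|x_{\Sb}\|_1=\sigma_k(x)_1$. The vector $\mathcal{T}_k(x)$ agrees with $x$ on one leading set and vanishes elsewhere.

Let $\mathcal{A}_r$ be the set of vectors in $\{-1,0,1\}^n$ with at most $r$ nonzero entries. For $r\ge1$, put
$$\|v\|_{[r]}=\max_{a\in\mathcal{A}_r}a^Tv,\qquad \Gamma_r=\max\{1,k^{1/p}/r\}.$$
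Thus $\|v\|_{[r]}$ is the sum of the $r$ largest magnitudes of $v$, and $\|v\|_{[1]}=\|v\|_\infty$. We write $\dist_p(x,\Omega)$ for the $\ell_p$-distance from $x$ to $\Omega$, and $\Pi_\Omega$ for the Euclidean projection onto a closed convex set $\Omega$. The feasible set $F_\tau=\{z:\psi(z)\le\tau\}$ is nonempty because $A$ has full row rank. Since $b\mapsto\phi(M^Tb)$ is a norm on $\R^m$, the number
\begin{equation}\label{kappa}
\kappa=\max_{\phi(M^Tb)\le1}\ \min\{\|g\|_1:\ Ag=b\}
\end{equation}
is finite.

\subsection{Hoffman's Lemma}

Hoffman \cite{H52} proved that for any matrices $B,C$ with $n$ columns there is a constant $H(B,C)$ such that
$$\dist_2(x,\Omega)\le H(B,C)\max\{\|(Bx-b)^+\|_\infty,\ \|Cx-d\|_\infty\}$$
for every $x$ and every nonempty set $\Omega=\{z:Bz\le b,\ Cz=d\}$. We denote by $H$ this constant when $C=A$ and the rows of $B$ are the $2^n$ vectors of signs $\pm1$. It depends only on $A$, and it is needed only for statements about exact optimal solutions. Applying Hoffman's bound with $Az$ held fixed, as in the next lemma, is a standard device (see \cite{LT92}).

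\begin{lemma}\label{hoff}
Let $x,w\in\R^n$ and $t\ge\|w\|_1$. There is a vector $z$ with $Az=Aw$, $\|z\|_1\le t$ and
$$\|x-z\|_2\le H(\|x\|_1-t)^++(H+1)\kappa\,(\psi(x)+\psi(w)).$$
\end{lemma}

\begin{proof}
By (\ref{kappa}) there is a vector $g$ with $Ag=A(x-w)$ and $\|g\|_1\le\kappa(\psi(x)+\psi(w))$. The set $\Omega=\{z:Az=Aw,\ \|z\|_1\le t\}$ contains $w$, and $x-g$ satisfies its equality constraints. Hence
$$\dist_2(x-g,\Omega)\le H(\|x-g\|_1-t)^+\le H(\|x\|_1-t)^++H\|g\|_1.$$
Adding $\|g\|_2\le\|g\|_1$ completes the proof.
\end{proof}

\subsection{Selection and thresholding}

The next lemma is a list version of the distance-based selection rule of Nemirovski and Yudin \cite{NY83} (see also \cite{HS16}).

\begin{lemma}\label{select}
Let $(u^i)_{i\in I}$ be a finite family in a normed space, and let $h$ be an integer with $1\le h\le|I|$. From the pairwise distances one can select, in time polynomial in $|I|$, at most $\lfloor|I|/h\rfloor$ members with the following property. For every $x$ and $\eta\ge0$, if $\|x-u^i\|\le\eta$ for at least $h$ indices $i$, then some selected member is within distance $3\eta$ of $x$.
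\end{lemma}

\begin{proof}
Repeat the following step while at least $h$ indices remain. Among the remaining indices, choose an $h$-element set $C$ and an index $j\in C$ minimizing $\max_{i\in C}\|u^i-u^j\|$. This is done by sorting the distances from each $u^j$. Select $u^j$ and delete $C$. There are $\lfloor|I|/h\rfloor$ steps.

Let $G$ consist of $h$ indices with $\|x-u^i\|\le\eta$. Fewer than $h$ indices survive, so there is a first step at which $C$ contains some $i\in G$. At that step $G$ was still available, and therefore $\|u^i-u^j\|\le2\eta$. It follows that $\|x-u^j\|\le3\eta$.
\end{proof}

We also need a variant of the usual estimate for hard thresholding.

\begin{lemma}\label{thresh}
For $1\le r\le k$ and $x,u\in\R^n$,
$$\|x-\mathcal{T}_k(u)\|_p\le\sigma_k(x)_1+3\Gamma_r\|x-u\|_{[r]}.$$
\end{lemma}

\begin{proof}
Let $v=x-u$ and $\theta=|v|_{(r)}$. Truncating the entries at $\pm\theta$ gives $v=v'+v''$ with $\|v'\|_\infty\le\theta$ and $\|v''\|_1=\|v\|_{[r]}-r\theta$. So for every set $D$ with $|D|\le k$,
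\begin{equation}\label{ky}
\|v_D\|_p\le k^{1/p}\theta+(\|v\|_{[r]}-r\theta)\le\Gamma_r\|v\|_{[r]}.
\end{equation}
Let $S$ be a leading set of $x$, let $T$ be the leading set of $u$ used by $\mathcal{T}_k$, and take a bijection $\pi:S\setminus T\to T\setminus S$. Since $|u_i|\le|u_{\pi(i)}|$, we have $|x_i|\le|x_{\pi(i)}|+|v_i|+|v_{\pi(i)}|$ for $i\in S\setminus T$. Consequently,
$$\|x_{\overline{T}}\|_p\le\|x_{\Sb}\|_p+\|v_{S\setminus T}\|_p+\|v_{T\setminus S}\|_p.$$
The claim follows from $\|x-\mathcal{T}_k(u)\|_p\le\|v_T\|_p+\|x_{\overline{T}}\|_p$ and (\ref{ky}).
\end{proof}

\subsection{List stability and weak RSP condition}

\begin{definition}[\cite{ZJL19,ZL17}]
The matrix $A^T$ has the \emph{weak RSP of order $k$} if, whenever $S_1,S_2\subseteq[n]$ are disjoint and $|S_1|+|S_2|\le k$, the range of $A^T$ contains a vector $\zeta\in[-1,1]^n$ equal to $1$ on $S_1$ and to $-1$ on $S_2$.
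\end{definition}

Let $\beta$ be the least nonnegative number such that
\begin{equation}\label{beta}
\|v_S\|_1\le\|v_{\Sb}\|_1+\beta\,\phi(M^TAv)\quad\text{for all }v\in\R^n\text{ and }|S|\le k,
\end{equation}
with $\beta=\infty$ if there is none. The following equivalence is standard convex duality (compare \cite{JN11}). The normalization of $\phi$ in its last sentence is the one assumed in \cite{ZL17}, and we use it only to compare constants.

\begin{lemma}\label{equiv}
The following are equivalent: {\rm(a)} $A^T$ has the weak RSP of order $k$; {\rm(b)} $\|v_S\|_1\le\frac12\|v\|_1$ whenever $Av=0$ and $|S|\le k$; {\rm(c)} $\beta<\infty$. When they hold, $\beta\le\kappa$. Moreover, $\kappa\le c$ if every $\e_i\in\R^q$ has dual norm $\phi^*(\e_i)=1$.
\end{lemma}

\begin{proof}
Assume (a), let $Av=0$, and take $\zeta$ matching the signs of the nonzero entries of $v_S$. Then $0=\zeta^Tv\ge\|v_S\|_1-\|v_{\Sb}\|_1$, which is (b).

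Assume (b). Given $v$, choose $g$ with $Ag=Av$ and $\|g\|_1\le\kappa\phi(M^TAv)$. Applying (b) to $v-g$ gives $\|v_S\|_1-\|v_{\Sb}\|_1\le\|g\|_1$. Thus $\beta\le\kappa$.

Assume (c), and put $w=\one_{S_1}-\one_{S_2}$. By (\ref{beta}), $\|w+v\|_1\ge\|w\|_1$ whenever $Av=0$. The optimality condition then yields a subgradient of $\|\cdot\|_1$ at $w$ in the range of $A^T$, which proves (a).

Finally, let $N=M_G^{-1}(AA^T)^{-1}A$. The vector $g=N^TM_G^Tb$ solves $Ag=b$. Since $\|N^T\|_{\infty\to1}=\|N\|_{\infty\to1}$ and $\|\cdot\|_\infty\le\phi$ under the normalization, we get $\|g\|_1\le c\,\phi(M^Tb)$.
\end{proof}

\begin{lemma}\label{exch}
Let $A^T$ have the weak RSP of order $k$. If $|S|=k$, $P\subseteq S$, $P'\subseteq\Sb$ and $|P'|\le|P|$, then
$$\|v_{S\setminus P}\|_1\le\|v_{\Sb\setminus P'}\|_1+\beta\,\phi(M^TAv)\quad\text{for all }v\in\R^n.$$
\end{lemma}

\begin{proof}
Shrinking $P$ can only increase the left side, so we may assume $|P|=|P'|$. Average the inequalities (\ref{beta}) for $S$ and for $(S\setminus P)\cup P'$. The terms $\|v_P\|_1$ and $\|v_{P'}\|_1$ cancel.
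\end{proof}

\begin{definition}\label{defC}
The \emph{list stability coefficient} $C_p(n,k,L)$ is the infimum of the numbers $C$ with the following property. For all data $(A,M,\phi,y,\tau)$ such that $A$ has $n$ columns and $A^T$ has the weak RSP of order $k$, there is a set $\mathcal{L}$ of at most $L$ vectors with
$$\dist_p(x,\mathcal{L})\le C\{\sigma_k(x)_1+\beta\tau\}\quad\text{for all }x\in F_\tau.$$
\end{definition}

The list may depend on the data in any way, but not on $x$. Applying Lemma \ref{equiv}(b) to a nonzero null vector shows that the weak RSP forces $n\ge2k$, so we consider only this range.

\begin{theorem}\label{size}
If $n\ge2k$ and $L<\lfloor n/k\rfloor$, then $C_p(n,k,L)=\infty$.
\end{theorem}

\begin{proof}
Take $N=\lfloor n/k\rfloor$ disjoint $k$-element sets $P_1,\dots,P_N$, and let $A$ have the null space $\{\sum_jt_j\one_{P_j}:\sum_jt_j=0\}$. A null vector $v$ satisfies
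$$\|v_S\|_1\le k\|t\|_\infty\le k\|t\|_1/2=\|v\|_1/2$$
for $|S|\le k$, so the weak RSP holds. Let $y=A\one_{P_1}$ and $\tau=0$. All $N$ vectors $\one_{P_j}$ are feasible and $k$-sparse. A list with a finite coefficient must contain each of them.
\end{proof}

\section{Dantzig selectors with general norm constraints}

Throughout this section, $A^T$ has the weak RSP of order $k$. All errors will be measured by
\begin{equation}\label{E}
E(x)=2\sigma_k(x)_1+\beta(\tau+\psi(x))+\kappa(\psi(x)-\tau)^+.
\end{equation}
For $x\in F_\tau$ we have $E(x)\le2\{\sigma_k(x)_1+\beta\tau\}$.

Let $R\subseteq[n]$ have $r$ elements, where $0\le r\le k$. It serves as a guess for part of a leading set. For $a\in\mathcal{A}_r$ with support $J$, we modify the objective of (\ref{DS}) and record only the optimal value:
\begin{equation}\label{V}
f_{R,a}(z)=\sum_{j\in J}(a_jz_j)^++\sum_{j\notin R\cup J}|z_j|,\qquad
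V(R,a)=\inf_{z\in F_\tau}f_{R,a}(z).
\end{equation}
The function $f_{R,a}$ is convex and nonnegative, and
\begin{equation}\label{diff}
f_{R,a}(z)-f_{R,-a}(z)=a^Tz.
\end{equation}
We first show that, if the guess is correct, the signal nearly attains all these optimal values at once.

\begin{lemma}\label{value}
Let $x\in\R^n$, and suppose that $R$ is contained in a leading set $S$ of $x$. Then for every $a\in\mathcal{A}_r$,
$$-2\sigma_k(x)_1-\beta(\tau+\psi(x))\ \le\ V(R,a)-f_{R,a}(x)\ \le\ \kappa(\psi(x)-\tau)^+.$$
\end{lemma}

\begin{proof}
Write $f_{R,a}(z)=\sum_jf_j(z_j)$. Each $f_j$ is $1$-Lipschitz, and $0\le f_j(t)\le|t|$.

The upper bound is clear if $x\in F_\tau$. Otherwise, (\ref{kappa}) gives a vector $g$ with
$$Ag=(1-\tau/\psi(x))(Ax-y),\qquad\|g\|_1\le\kappa(\psi(x)-\tau).$$
Then $\psi(x-g)=\tau$, and so $V(R,a)\le f_{R,a}(x-g)\le f_{R,a}(x)+\|g\|_1$.

For the lower bound, let $z\in F_\tau$ and $v=z-x$, so that $\phi(M^TAv)\le\tau+\psi(x)$. Put $P=R\setminus J$ and $P'=J\setminus S$. Since $R\subseteq S$ and $|J|\le|R|$, we have $|P'|\le|J\setminus R|\le|P|$. Note that $f_j=0$ for $j\in P$, and $f_j=|\cdot|$ for $j\in\Sb\setminus P'$. Therefore
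$$f_j(z_j)-f_j(x_j)\ \ge\
\begin{cases}
0,&j\in P,\\
-|v_j|,&j\in S\setminus P,\\
-|x_j|,&j\in P',\\
|v_j|-2|x_j|,&j\in\Sb\setminus P'.
\end{cases}$$
Summing and using Lemma \ref{exch}, we obtain
\begin{align*}
f_{R,a}(z)-f_{R,a}(x)&\ge\|v_{\Sb\setminus P'}\|_1-\|v_{S\setminus P}\|_1-2\|x_{\Sb}\|_1\\
&\ge-\beta(\tau+\psi(x))-2\sigma_k(x)_1.
\end{align*}
Taking the infimum over $z$ finishes the proof.
\end{proof}

In view of (\ref{diff}), the difference $V(R,a)-V(R,-a)$ is an estimate of $a^Tx$. For $r\ge1$, we combine these estimates by fixing an optimal solution $u^R$ of the problem
\begin{equation}\label{fit}
\min_{u\in\R^n}\ \max_{a\in\mathcal{A}_r}\ \big|a^Tu-V(R,a)+V(R,-a)\big|,
\end{equation}
which is a linear program. When $R=\{i\}$, its optimal value is zero and its solution is
\begin{equation}\label{ui}
u^{\{i\}}_j=V(\{i\},\e_j)-V(\{i\},-\e_j),\qquad j\in[n].
\end{equation}

\begin{lemma}\label{cand}
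If $R$ is contained in a leading set of $x$ and $|R|=r\ge1$, then $\|x-u^R\|_{[r]}\le2E(x)$. If $r=1$, then $\|x-u^R\|_\infty\le E(x)$.
\end{lemma}

\begin{proof}
By Lemma \ref{value}, the two numbers $V(R,\pm a)-f_{R,\pm a}(x)$ lie in one interval of length $E(x)$. Subtracting them and using (\ref{diff}) gives
$$|a^Tx-V(R,a)+V(R,-a)|\le E(x)\quad\text{for all }a\in\mathcal{A}_r.$$
So the optimal value $\omega$ of (\ref{fit}) is at most $E(x)$, and $|a^T(x-u^R)|\le E(x)+\omega$ for all $a\in\mathcal{A}_r$. For $r=1$ we have $\omega=0$.
\end{proof}

For $1\le r\le k$, the list $\mathcal{L}_r$ is built in three steps:
\begin{enumerate}
\item Compute $u^R$ for every $r$-element set $R\subseteq[n]$.
\item Apply Lemma \ref{select} to this family, with the norm $\|\cdot\|_{[r]}$ and $h=\binom kr$.
\item Apply $\mathcal{T}_k$ to each selected vector.
\end{enumerate}
Only the data of (\ref{DS}) and the integers $k,r$ are used. The numbers $\beta$, $\kappa$ and $\sigma_k(x)_1$ need not be known. Our main result is the following.

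\begin{theorem}\label{main}
Let the data $(A,M,\phi,y,\tau)$ of {\rm(\ref{DS})} be given, and let $A^T$ have the weak RSP of order $k$.

{\rm(i)} The list $\mathcal{L}_1$ consists of at most $\lfloor n/k\rfloor$ vectors, all $k$-sparse. For every $x\in\R^n$ there is $u\in\mathcal{L}_1$ such that
\begin{equation}\label{main1}
\|x-u\|_p\le10k^{1/p}E(x)\quad\text{for all }p\in[1,\infty].
\end{equation}
In particular, {\rm(\ref{new})} holds for every $x\in F_\tau$.

{\rm(ii)} For $1\le r\le k$, the list $\mathcal{L}_r$ has at most $\binom nr/\binom kr$ members. For every $x\in\R^n$ there is $u\in\mathcal{L}_r$ such that
$$\|x-u\|_p\le19\max\{1,k^{1/p}/r\}\,E(x)\quad\text{for all }p\in[1,\infty].$$
\end{theorem}

\begin{proof}
The sizes are given by Lemma \ref{select}. A leading set of $x$ has $\binom kr$ subsets $R$ of size $r$, and each satisfies $\|x-u^R\|_{[r]}\le2E(x)$ by Lemma \ref{cand}. By Lemma \ref{select}, some selected vector $w$ satisfies $\|x-w\|_{[r]}\le6E(x)$. Since $\sigma_k(x)_1\le E(x)$, Lemma \ref{thresh} gives
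$$\|x-\mathcal{T}_k(w)\|_p\le E(x)+18\Gamma_rE(x)\le19\Gamma_rE(x).$$
This proves (ii). For $r=1$, the second part of Lemma \ref{cand} gives $\|x-w\|_\infty\le3E(x)$. As $\Gamma_1=k^{1/p}$, the same computation yields (\ref{main1}).
\end{proof}

When the leading magnitudes of the signal are not nearly equal, the optimal values also identify a correct guess, and no list is needed.

\begin{corollary}\label{single}
Let $A^T$ have the weak RSP of order $k$. Let $i_0$ minimize $V(\{i\},0)$ over $i\in[n]$, and let $\widehat u=u^{\{i_0\}}$ be given by {\rm(\ref{ui})}. Then every $x\in\R^n$ with $|x|_{(1)}-|x|_{(k)}>E(x)$ satisfies
$$\|x-\widehat u\|_\infty\le E(x),\qquad\|x-\mathcal{T}_k(\widehat u)\|_p\le4k^{1/p}E(x).$$
\end{corollary}

\begin{proof}
Let $S$ be a leading set of $x$, and choose $i,l\in S$ with $|x_i|=|x|_{(1)}$ and $|x_l|=|x|_{(k)}$. Lemma \ref{value} gives
$$V(\{i\},0)\le\|x\|_1-|x|_{(1)}+\kappa(\psi(x)-\tau)^+.$$
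Now let $j\notin S$, $z\in F_\tau$ and $v=z-x$. By Lemma \ref{exch} with $P=\{l\}$ and $P'=\{j\}$,
\begin{align*}
f_{\{j\},0}(z)&\ge\|z_{S\setminus\{l\}}\|_1+\|z_{\Sb\setminus\{j\}}\|_1\\
&\ge\|x_{S\setminus\{l\}}\|_1-\|v_{S\setminus\{l\}}\|_1+\|v_{\Sb\setminus\{j\}}\|_1-\sigma_k(x)_1\\
&\ge\|x\|_1-|x|_{(k)}-2\sigma_k(x)_1-\beta(\tau+\psi(x)).
\end{align*}
Hence $V(\{j\},0)-V(\{i\},0)\ge|x|_{(1)}-|x|_{(k)}-E(x)>0$. Thus $i_0\in S$, and Lemmas \ref{cand} and \ref{thresh} apply.
\end{proof}

We now return to exact optimal solutions. Let $S^*$ be the optimal set of (\ref{DS}), which is nonempty, compact and convex, and put
$$\gamma_A=2H+1+20\sqrt k.$$

\begin{corollary}\label{exact}
Let $A^T$ have the weak RSP of order $k$. The set $\Pi_{S^*}(\mathcal{L}_1)$ consists of at most $\lfloor n/k\rfloor$ optimal solutions of {\rm(\ref{DS})}. For every $x\in\R^n$, one of them, $x^*$, satisfies
\begin{align}
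\|x-x^*\|_2&\le\dist_2(x,S^*)+10\sqrt k\,E(x)\label{oracle}\\
&\le\gamma_A\{\sigma_k(x)_1+\kappa(\tau+\psi(x))\}.\label{unif}
\end{align}
\end{corollary}

\begin{proof}
Take $u$ from (\ref{main1}) and let $x^*=\Pi_{S^*}(u)$. The projection is nonexpansive, so
$$\|x-x^*\|_2\le\|x-\Pi_{S^*}(x)\|_2+\|x-u\|_2,$$
which gives (\ref{oracle}).

Fix $w\in S^*$ and put $\Delta=\tau+\psi(x)$. Lemma \ref{value} with $R=\emptyset$ and $a=0$ gives $\|x\|_1-\|w\|_1\le2\sigma_k(x)_1+\beta\Delta$. Every $z$ with $Az=Aw$ and $\|z\|_1\le\|w\|_1$ belongs to $S^*$. So Lemma \ref{hoff} with $t=\|w\|_1$, together with $\beta\le\kappa$, yields
$$\dist_2(x,S^*)\le(2H+1)\{\sigma_k(x)_1+\kappa\Delta\}.$$
Since $E(x)\le2\{\sigma_k(x)_1+\kappa\Delta\}$, inequality (\ref{unif}) follows.
\end{proof}

Corollary \ref{exact} covers the settings of both Theorems 3.2 and 4.5 of \cite{ZL17}. The solution $x^*$ now comes from a short list fixed by the data, there is no additive $\delta$, and the constants do not depend on $y$ or $\tau$. By (\ref{oracle}), any sharper estimate of $\dist_2(x,S^*)$ also transfers to this list.

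\begin{remark}
The list $\mathcal{L}_1$ requires $2n^2$ optimal values (\ref{V}), and $\mathcal{L}_r$ requires $n^{O(r)}$. The vector $\widehat u$ requires $3n$ of them and does not depend on $k$. If $\tau=0$ or $\phi=\alpha\|\cdot\|_\infty+(1-\alpha)\|\cdot\|_1$, the problems (\ref{V}) are linear programs, so $\mathcal{L}_1$ is computable in polynomial time for rational data. If each value is known only to within $\eta$, the proof of Theorem \ref{main} applies with $E(x)+2\eta$ in place of $E(x)$.

For $\tau=0$, the list $\mathcal{L}_1$ contains every $k$-sparse solution of $Ax=y$. Moreover, $\widehat u$ equals any such solution, except possibly one with exactly $k$ nonzero entries of equal magnitude. This follows from Corollary \ref{single} for $x\ne0$, and from Lemma \ref{cand} for $x=0$.
\end{remark}

\section{Tightness of the stability coefficients}

We begin by showing that exact optimal solutions of (\ref{DS}) cannot satisfy (\ref{main1}) with any coefficient depending only on $n$ and $k$. Thus a matrix-dependent constant in (\ref{ZL}) and (\ref{unif}) is unavoidable.

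\begin{example}\label{ex}
Let $k\ge2$, $n=2k+2$ and $0<\eta<1/2$. Put
$$v=(2,\underbrace{1,\dots,1}_{k-1},\underbrace{-1,\dots,-1}_{k},\eta-1,-\eta)^T,\qquad
x=(2,\underbrace{1,\dots,1}_{k-1},\underbrace{0,\dots,0}_{k+1},-\eta)^T.$$
Let the null space of $A$ be spanned by $v$, and let $y=Ax$ and $\tau=0$. The weak RSP holds because $\|v\|_{[k]}=k+1=\|v\|_1/2$. Since
$$\|x-tv\|_1=(k+1+\eta)|1-t|+(k+1-\eta)|t|,$$
the only optimal solution of (\ref{DS}) is $x^*=x-v$. So $\|x-x^*\|_\infty=2$, although $E(x)=2\eta$ is arbitrarily small. On the same data, Corollary \ref{single} gives $\|x-\widehat u\|_\infty\le2\eta$.
\end{example}

The next result shows that the order $k^{1/p}$ in (\ref{main1}) and the order $\sqrt k$ in (\ref{oracle}) are necessary. It uses $\tau=0$, so the choice of $M$ and $\phi$ plays no role.

\begin{proposition}\label{grid}
Let $k\ge2$ and $n\ge8k^2$. There are $A$ and $y$, with $A^T$ having the weak RSP of order $k$, for which the following holds when $\tau=0$. For every set $\mathcal{L}$ of at most $\lfloor n/k\rfloor$ vectors, some $x\in S^*$ has $\sigma_k(x)_1=1$ and $\dist_p(x,\mathcal{L})\ge\frac12(2k)^{1/p}$.
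\end{proposition}

\begin{proof}
Let $N=\lfloor n/k\rfloor+1$ and $g=\lceil\sqrt N\rceil$. Since $N>8k\ge16$, we have $2g+k\le N$, and hence $(k-1)N+2g\le k(N-1)\le n$. We can thus choose pairwise disjoint subsets $P_1,\dots,P_N,G_1,G_2$ of $[n]$ with $|P_j|=k-1$ and $|G_1|=|G_2|=g$. Choose $N$ distinct pairs $(i_j,l_j)\in G_1\times G_2$, and put
$$x^j=\one_{P_j}+\e_{i_j}+\e_{l_j}.$$
Let $A$ have the null space $\{\sum_jt_jx^j:\sum_jt_j=0\}$, and let $y=Ax^1$.

We verify Lemma \ref{equiv}(b). Scale a nonzero null vector $v=\sum_jt_jx^j$ so that the positive $t_j$ sum to $1$. Then the negative $t_j$ sum to $-1$, and $\|v\|_\infty\le1$. With $\omega=\frac12\|v_{G_1\cup G_2}\|_1$ we have $\frac12\|v\|_1=k-1+\omega$. The entries of $v$ sum to zero on each of $G_1$ and $G_2$, so
$$\|v_{G_1}\|_\infty+\|v_{G_2}\|_\infty\le\omega.$$
Let $|S|\le k$. If $S$ meets $G_1\cup G_2$, then $\|v_S\|_1\le k-1+\omega$. Otherwise $\|v_S\|_1\le k\theta$, where $\theta=\|t\|_\infty$. After a change of sign, we may assume $t_j=\theta$ for some $j$. Every other pair shares at most one index with $(i_j,l_j)$, and hence $\omega\ge v_{i_j}+v_{l_j}\ge2\theta-1$. It follows that $k\theta\le k-2+2\theta\le k-1+\omega$. So the weak RSP holds.

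Each $x^j$ is feasible and nonnegative, and the entries of every null vector sum to zero. Hence $x^j\in S^*$. Also $\sigma_k(x^j)_1=1$, and the $x^j$ have pairwise $\ell_p$-distances at least $(2k)^{1/p}$. Since $N>|\mathcal{L}|$, two of them have a common nearest point in $\mathcal{L}$. One of these two is the required $x$.
\end{proof}

To treat longer lists, we need many nearly disjoint supports which are compatible with the weak RSP. In the next two lemmas, $0<\varepsilon\le1$, $r\ge1$ is an integer, and
\begin{equation}\label{par}
K=\lceil3/\varepsilon\rceil,\qquad d=4Kr,\qquad N=n^r+1,\qquad k\ge2d,\qquad n\ge k^{2+\varepsilon}.
\end{equation}
Let $W$ be the set of the last $2k$ indices in $[n]$.

\begin{lemma}\label{family}
There are $k$-element sets $S_1,\dots,S_N\subseteq[n]\setminus W$ such that

{\rm(a)} $|S_j\cap S_l|\le d$ for $j\ne l$;

{\rm(b)} $\sum_{j=1}^N(|S\cap S_j|-d)^+\le Kk$ for every $k$-element set $S\subseteq[n]$.
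\end{lemma}

\begin{proof}
Let $Q=\lfloor n/k\rfloor-2$. Since $n/k\ge k\ge24$, we have $Q\ge n/(2k)$. Fix $k$ disjoint blocks of size $Q$ in $[n]\setminus W$. Form each $S_j$ by picking one element uniformly from each block, with all choices independent. As $d\ge12$,
$$\lambda:=\frac{Qd}{ek}\ge\frac{n}{k^2}\ge n^{\varepsilon/3}\ge n^{1/K}.$$
If $X$ is a sum of independent Bernoulli variables with $\mathbb{E}X\le\nu$, a union bound gives $\Pr(X\ge s)\le\nu^s/s!\le(e\nu/s)^s$ for every integer $s\ge1$.

The variable $|S_j\cap S_l|$ is such a sum, with mean $k/Q$. Since $N\le n^{2r}$ and $\lambda^d\ge n^{4r}$, property (a) fails with probability at most $\binom N2\lambda^{-d}<1/2$.

If (b) fails, there are a $k$-element set $S$ and a set $J\subseteq[N]$ of some size $t\ge1$ with
$$X:=\sum_{j\in J}|S\cap S_j|\ge Kk+dt.$$
For fixed $S$ and $J$, the variable $X$ is a sum of $tk$ independent Bernoulli variables with $\mathbb{E}X\le tk/Q$. This event therefore has probability at most $\lambda^{-Kk-dt}\le n^{-k-4rt}$. There are at most $n^{k+2rt}$ pairs $(S,J)$ with $|J|=t$. So (b) fails with probability at most $\sum_{t\ge1}n^{-2rt}<1/2$, and some outcome satisfies both properties.
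\end{proof}

\begin{lemma}\label{cert}
Let $S_1,\dots,S_N$ be as in Lemma \ref{family}. For every $k$-element set $S$ and every $\xi\in\{-1,1\}^S$, there is $\zeta\in[-1,1]^n$ with
$$\zeta_S=\xi,\qquad\zeta^T\one_W=0,\qquad|\zeta^T(\one_{S_j}-\one_{S_1})|\le18Kd\quad(j\in[N]).$$
\end{lemma}

\begin{proof}
Put $b_j=|S\cap S_j|$ and $a_j=\sum_{i\in S\cap S_j}\xi_i$. We first find a common target for the sums $\zeta^T\one_{S_j}$. Let $I_j$ be the closed interval with center $a_j$ and radius $k-b_j+d$. For $j\ne l$, Lemma \ref{family}(a) gives $b_j+b_l\le k+d$, and so
$$|a_j-a_l|\le b_j+b_l\le(k-b_j+d)+(k-b_l+d).$$
Thus the intervals $I_1,\dots,I_N$ and $[-k,k]$ meet pairwise. They have a common point, which we write as $k\theta$ with $\theta\in[-1,1]$.

Let $g_j(t)=a_j+(k-b_j)t-k\theta$. Because $k\theta\in I_j$, the closed interval $\{t\in[-1,1]:|g_j(t)|\le2d\}$ is nonempty. Let $\theta_j$ be its point nearest to $\theta$. Suppose that $\theta_j\ne\theta$. Then
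$$2d<|g_j(\theta)|=|a_j-b_j\theta|\le2b_j.$$
Moreover, $g_j$ keeps its sign between $\theta$ and $\theta_j$, and $|g_j(\theta_j)|=2d$. Hence $(k-b_j)|\theta_j-\theta|\le2(b_j-d)$. Adding the trivial inequality $(b_j-d)|\theta_j-\theta|\le2(b_j-d)$ gives $(k-d)|\theta_j-\theta|\le4(b_j-d)$. By $k\ge2d$ and Lemma \ref{family}(b), we conclude that
\begin{equation}\label{sum}
\sum_{j=1}^N|\theta_j-\theta|\le\frac8k\sum_{j=1}^N(b_j-d)^+\le8K.
\end{equation}

Set $\zeta_S=\xi$. On $W\setminus S$, which has at least $k$ elements, give $\zeta$ the constant value in $[-1,1]$ that makes $\zeta^T\one_W=0$. For $i\notin S\cup W$, let
$$\zeta_i=\Pi_{[-1,1]}\Big(\theta+\sum_{l:\,i\in S_l}(\theta_l-\theta)\Big).$$
For $i\in S_j\setminus S$, nonexpansiveness of the projection gives
$$|\zeta_i-\theta_j|\le\sum_{l\ne j:\,i\in S_l}|\theta_l-\theta|.$$
By Lemma \ref{family}(a) and (\ref{sum}), the sum of these errors over $i\in S_j\setminus S$ is at most $8Kd$. Therefore $|\zeta^T\one_{S_j}-k\theta|\le|g_j(\theta_j)|+8Kd\le9Kd$ for every $j$, which proves the lemma.
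\end{proof}

We can now determine the trade-off between list size and stability.

\begin{theorem}\label{trade}
Let $n\ge2k$, $L\ge\lfloor n/k\rfloor$, $p\in[1,\infty]$ and $r=\lceil\log L/\log n\rceil$. Then
$$C_p(n,k,L)\le76\max\{1,k^{1/p}/r\}.$$
If in addition $n\ge k^{2+\varepsilon}$ with $0<\varepsilon\le1$, then
$$C_p(n,k,L)\ge\frac{\varepsilon^2}{2304}\max\{1,k^{1/p}/r\}.$$
\end{theorem}

\begin{proof}
If $r=1$, the upper bound follows from Theorem \ref{main}(i). If $r\ge2$, let $s=\min\{r-1,k\}$. Then $|\mathcal{L}_s|\le n^{r-1}<L$ and $\Gamma_s\le2\Gamma_r$. Theorem \ref{main}(ii) gives $C_p(n,k,L)\le38\Gamma_s\le76\Gamma_r$.

For the lower bound, first let the null space of $A$ be spanned by $v=(n-2k+1,1,\dots,1)^T$, and take $y=0$ and $\tau=0$. We have $\|v\|_{[k]}=n-k=\|v\|_1/2$, so the weak RSP holds. For $t>0$, the vector $tv$ is feasible and $\sigma_k(tv)_1=t(n-k)$. For every finite list $\mathcal{L}$,
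$$\lim_{t\to\infty}\dist_p(tv,\mathcal{L})/t=\|v\|_p\ge n-2k+1\ge(n-k)/2,$$
where we used $n\ge k^2\ge3k-2$. Hence $C_p(n,k,L)\ge1/2$.

Define $K,d,N$ as in (\ref{par}). Since $K\le4/\varepsilon$, it remains to prove that
\begin{equation}\label{goal}
C_p(n,k,L)\ge\frac{k^{1/p}}{144K^2r}.
\end{equation}
If $k<2d=8Kr$, the right side is less than $1/2$ and we are done. So assume $k\ge2d$. Let $B$ be the matrix whose rows are the vectors $\zeta^T$ of Lemma \ref{cert}, one for each pair $(S,\xi)$. Its rank $m$ is less than $n$, because $B\one_W=0$. Take a rank factorization $B=M^TA$, and let $\phi=\|\cdot\|_\infty$.

Given $v\in\R^n$ and $|S|=k$, choose $\xi$ to match the signs of $v_S$. The corresponding row gives
$$\|v_S\|_1-\|v_{\Sb}\|_1\le\zeta^Tv\le\phi(M^TAv).$$
The same bound for smaller sets follows by enlarging them. Thus $\beta\le1$, and $A^T$ has the weak RSP of order $k$.

Let $y=A\one_{S_1}$ and $\tau=18Kd$. The $N$ vectors $\one_{S_j}$ are feasible and $k$-sparse, and their pairwise $\ell_p$-distances are at least $(2(k-d))^{1/p}\ge k^{1/p}$. Since $N>L$, any list of at most $L$ vectors is at distance at least $k^{1/p}/2$ from one of them. Every admissible $C$ in Definition \ref{defC} therefore satisfies $18KdC\ge k^{1/p}/2$, which is (\ref{goal}).
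\end{proof}

In particular, for fixed $\varepsilon$ and $n\ge k^{2+\varepsilon}$, a coefficient independent of $k$ in the Euclidean bound is attained with lists of size $n^{O(\sqrt k)}$, and it requires size $n^{\Omega(\sqrt k)}$ as $k\to\infty$.

\section{The LASSO problem}

Let $\Lambda^*$ be the optimal set of (\ref{LASSO}), and let $\nu=\max_i\phi(M^TA\e_i)$. The distance from $x$ to $\Lambda^*$ can be bounded without any sparsity condition on $A$.

\begin{lemma}\label{ldist}
For every $x\in\R^n$,
$$\dist_2(x,\Lambda^*)\le2(H+1)\kappa\,\psi(x)+\big(H+(H+1)\kappa\nu\big)(\|x\|_1-\mu)^+.$$
\end{lemma}

\begin{proof}
Fix $w\in\Lambda^*$. Rescaling $x$ if necessary gives a feasible point of (\ref{LASSO}) at $\ell_1$-distance $(\|x\|_1-\mu)^+$ from $x$. Hence $\psi(w)\le\psi(x)+\nu(\|x\|_1-\mu)^+$. Every $z$ with $Az=Aw$ and $\|z\|_1\le\mu$ lies in $\Lambda^*$. The claim now follows from Lemma \ref{hoff} with $t=\mu$.
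\end{proof}

So a nearby LASSO solution always exists. The weak RSP allows us to find one among a few solutions fixed in advance.

\begin{theorem}\label{lasso}
Let the data $(A,M,\phi,y,\mu)$ of {\rm(\ref{LASSO})} be given, and let $A^T$ have the weak RSP of order $k$. Construct $\mathcal{L}_1$ with $\tau=0$. Then $\Pi_{\Lambda^*}(\mathcal{L}_1)$ consists of at most $\lfloor n/k\rfloor$ optimal solutions of {\rm(\ref{LASSO})}. For every $x$ with $\|x\|_1\le\mu$, one of them, $x^*$, satisfies
\begin{equation}\label{lb}
\|x-x^*\|_2\le20\sqrt k\,\sigma_k(x)_1+(\gamma_A+1)\kappa\,\psi(x).
\end{equation}
For arbitrary $x\in\R^n$, the same holds with $\big(H+(H+1)\kappa\nu\big)(\|x\|_1-\mu)^+$ added to the right side.
\end{theorem}

\begin{proof}
For $\tau=0$ we have $E(x)\le2\sigma_k(x)_1+2\kappa\psi(x)$. Take $u$ from (\ref{main1}) and let $x^*=\Pi_{\Lambda^*}(u)$. Nonexpansiveness of the projection gives
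$$\|x-x^*\|_2\le\dist_2(x,\Lambda^*)+20\sqrt k\,\{\sigma_k(x)_1+\kappa\psi(x)\}.$$
It remains to apply Lemma \ref{ldist} and to note that $2(H+1)+20\sqrt k=\gamma_A+1$.
\end{proof}

Compared with Theorem 5.3 of \cite{ZL17}, the bound (\ref{lb}) has neither an additive $\delta$ nor a term $\mu-\|x\|_1$, and the coefficient of $\sigma_k(x)_1$ does not depend on the matrix. The data of Theorem \ref{size} with $\mu=k$ show that the list size cannot be reduced. The data of Proposition \ref{grid} with $\mu=k+1$ show that, for this list size, $20\sqrt k$ cannot be replaced by a number smaller than $\sqrt{k/2}$.

\section{Conclusions}

The weak RSP yields more than the existence of an optimal solution near the signal. It allows a list of the optimal size $\lfloor n/k\rfloor$ to be computed from the data, with a stability coefficient of the optimal order $k^{1/p}$ in place of Robinson's constant. Projecting this list gives finitely many exact DS or LASSO solutions that serve all signals.

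These bounds are uniform over all weak RSP matrices. The classical bounds remain preferable when the null space constant is well below $1$. The lower bound of Theorem \ref{trade} assumes $n\ge k^{2+\varepsilon}$ and uses noisy data with a specially chosen $M$. We have not determined the trade-off for longer lists when $n$ is smaller or when only noiseless data are allowed.

\end{document}
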